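\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbf{R}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\toP}{\overset{\PP}{\longrightarrow}}
\newcommand{\av}[1]{\langle #1\rangle_N}

\begin{document}

\title{A short proof of the fixed-domain limit theorem for maximum composite likelihood estimators of Brown-Resnick random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Max-stable random fields are usually fitted by composite likelihood. Chenavier and Robert (2022) studied the pairwise and triplewise estimators obtained when one realization of a Brown-Resnick field is observed on an increasingly fine Poisson-Delaunay triangulation of a square. We give a short, self-contained proof of their main theorem, with a necessary correction: the sum of local times in the limit must be centered by half the integral of the reciprocal of the field, and some constant factors change. The hypotheses, the rates and the mode of convergence are unchanged. The proof rests on one Taylor expansion of a Gaussian density and on Lebesgue's differentiation theorem.

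\medskip
\noindent\textit{AMS (2020):} 62G32, 62M30, 60G70, 60J55.
\end{abstract}

\section{Introduction}

Max-stable random fields are the standard models for spatial extremes. Their high-dimensional densities are intractable, so one maximizes a composite likelihood (CL) built on pairs or triples of sites. This paper deals with the maximum CL estimators (MCLEs) when a single realization of a Brown-Resnick field is observed at more and more sites of a fixed square. We begin with earlier work on these estimators and on the increment sums that govern them.

\subsection{Composite likelihood estimators under fixed-domain asymptotics}

Padoan et al.\ (2010) and Huser and Davison (2013) developed pairwise and triplewise inference for independent replications of a max-stable field. For Gaussian processes on a fixed interval, Bachoc and Lagnoux (2020) showed that MCLEs can have slow rates and non-Gaussian limits. Chenavier and Robert (2022) took up the fixed-domain problem for Brown-Resnick fields with variogram exponent $\alpha_0\in(0,1)$, sampled on a Poisson process of intensity $N$. Their Theorem 4 gives the rate $N^{\alpha_0/4}$ for the scale and $N^{\alpha_0/4}\log N$ for the exponent, with limits in probability expressed through local times.

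\subsection{Squared increment sums and local times}

High-frequency statistics converging to a local time were studied by Jacod (1998) for diffusions, and by Podolskij and Rosenbaum (2017) and Jaramillo et al.\ (2021) for fractional Brownian motion. Robert (2020) found that the power variations of one-dimensional Brown-Resnick processes involve local times of differences of spectral functions.

The argument of Chenavier and Robert (2022) has four stages: a central limit theorem for one fractional Brownian field, obtained by Malliavin calculus; a limit theorem for the maximum of two fields; its extension to infinitely many fields; and an approximation of the scores. It has since been developed in three papers, Chenavier and Robert (2025a,b,c), the last two in versions dated June 2026. These are the works closest to ours. For two fields, they split the sum into a Gaussian part and a transition part. They bound the variance of the first, and treat the second through the Fourier representation of local time and covariance estimates for pairs of Delaunay edges.

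\subsection{Contributions of the paper}

We replace the first three stages by one averaging lemma (Lemma \ref{lem:av}). It says that, to the precision required, the increments of the spectral functions may be treated as independent of their values. It covers edges and triangles, and any number of spectral functions, with no splitting of the sum. The local times then come from Lebesgue's differentiation theorem, because each spectral function carries an additive constant that has a density. From the triangulation we need little more than two tail bounds for the typical cell.

\emph{Theorem 4 of Chenavier and Robert (2022) does not hold as printed, and we prove its corrected form}, Theorem \ref{th:main} below. The score differs from its Gaussian approximation by a term of order $N^{-\alpha_0/4}$. This is also the order of the local time term, so both appear in the limit. Section \ref{sec:mcle} gives the precise comparison. Chenavier and Robert (2025c) describe the limits in their Theorem 6 as centered. We have not checked our formula against that statement, and we claim no priority for the correction.

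Section 2 presents the field and its score contributions, Section 3 the estimators, and Section 4 the main results. All proofs are in the Supplementary Material that follows. The positive constants $c,C$ may change from line to line.

\section{Brown-Resnick random fields}

\subsection{Definition of the field}

Let $W_1,W_2,\dots$ be independent copies of a continuous isotropic fractional Brownian field $W$ on $\R^2$, with $W(0)=0$ and semi-variogram $\gamma(x)=\sigma^2\|x\|^\alpha/2$. Independently, let $U_1>U_2>\cdots$ be the points of a Poisson process on $(0,\infty)$ with intensity $u^{-2}\dd u$. Put
\[
Z_i=\log U_i+W_i-\gamma,\qquad Z=\bigvee_{i\ge1}Z_i,\qquad \eta=e^Z .
\]
The Brown-Resnick field $\eta$ is stationary and has unit Fr\'echet margins (Kabluchko et al.\ (2009), Theorem 2). The true parameters are $\sigma_0>0$ and $\alpha_0\in(0,1)$.

\subsection{Joint distributions of pairs and triples}

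We treat pairs ($j=2$) and triples ($j=3$) together and set $m=j-1$. A \emph{shape} is a tuple $T=(T_1,\dots,T_j)$ of distinct points of $\R^2$ with $T_1=0$. Its sides $e=\{k,l\}$ have lengths $d_e$, and we put
\[
\kappa=\kappa(T)=1+\max_e|\log d_e| .
\]
Let $\bH$ be $\R^j$ modulo constant vectors, identified with $\{u:u_1=0\}\simeq\R^m$. Write $\nabla_eu=u_l-u_k$ for $e=\{k<l\}$. For sites $\tau=x+\delta T$ with $0<\delta<1/3$, and a function $X$, define
\[
\eps=\delta^{\alpha_0/2},\qquad \Delta_\tau X=\eps^{-1}\big(X(x+\delta T_k)-X(x)\big)_{k\le j}\in\bH .
\]

We index the unknown parameter by a real number $t$, through
\begin{equation}\label{eq:t}
\alpha_t=\alpha_0+bt,\qquad \sigma_t^2\delta^{\alpha_t}=e^t\sigma_0^2\delta^{\alpha_0}.
\end{equation}
We take $b=0$ if $\alpha_0$ is known. We take $b=1/\log\delta$ if $\sigma_0$ is known, and then $\sigma_t=\sigma_0$. Under $(\sigma_t,\alpha_t)$ the vector $\xi=\Delta_\tau W$ is centered Gaussian with
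\[
a_e^2:=\operatorname{var}(\nabla_e\xi)=e^t\sigma_0^2d_e^{\alpha_t}.
\]
Let $\Sigma_t$ and $\varphi_t$ be its covariance and density, and let $\xi'$ be an independent copy. Put $|u|_t^2=u^\top\Sigma_t^{-1}u$, $a=\max_ea_e$, and $\gamma^k=(a_{kl}^2/2)_{l\le j}$ with $a_{kk}=0$. Where no value of $t$ is indicated, $t=0$.

By stationarity we may place the origin at the $k$-th site. The exponent measure of $\eps^{-1}Z|_\tau$ therefore has density $\eps\lambda$ on $\R^j$, where
\[
\lambda(w)=e^{-\eps w_k}\varphi_t(w+\eps\gamma^k)\qquad\text{for any }k .
\]
That is, $\PP[Z|_\tau\le z+\eps u]=\exp(-e^{-z}v_t(u))$ with $v_t(u)=\eps\int_{w\not\le u}\lambda(w)\dd w$. Differentiation gives the density of $(Z(x),\Delta_\tau Z)$ as the usual sum over the partitions $\pi$ of $\{1,\dots,j\}$ (see Stephenson and Tawn (2005) or Dombry et al.\ (2016)):
\begin{equation}\label{eq:f}
f_t=\sum_\pi f_{t,\pi},\qquad
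f_{t,\pi}(z,u)=\eps^{|\pi|-1}e^{-|\pi|z}\exp\big(-e^{-z}v_t(u)\big)\prod_{B\in\pi}\omega_B(u).
\end{equation}
Here $\omega_B(u)=\int_{\mathcal K_B}\lambda(w)\dd w_{B^c}$ and $\mathcal K_B=\{w: w_k=u_k\text{ for }k\in B,\ w_l<u_l\text{ for }l\notin B\}$.

\subsection{Asymptotic score contributions}

A \emph{centered quadratic form} is a measurable family $q_T(u)=u^\top A_Tu-\E[\xi^\top A_T\xi]$ with $\|\Sigma_0^{1/2}A_T\Sigma_0^{1/2}\|\le C\kappa(T)$. The main example is $S_T(u)=|u|^2-m$. For a fixed shape, let
\[
c_T(q)=\int_\R\E\big[q_T(\xi\vee(\xi'+s))\big]\dd s ,
\]
where the maximum is taken coordinatewise in $\R^j$.

\begin{proposition}\label{pr:score}
There is a centered quadratic form $S'$ such that
\[
\partial_t\log f_t(z,u)\big|_{t=0}=\tfrac12S_T(u)+bS'_T(u)+\eps\rho_\delta(T,z,u),
\]
where $\rho_\delta\to e^{-z}g_T(u)$ locally uniformly in $(T,z,u)$ as $\delta\to0$. The function $g$ is continuous and $\E[g_T(\xi)]=-c_T(S)/4$. Moreover $\partial_t^2\log f_t\to-e^{-t}|u|^2/2$ locally uniformly in $(t,T,z,u)$.
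\end{proposition}

The next bounds hold for all shapes, however thin.

\begin{proposition}\label{pr:bounds}
Let $(\sigma_t,\alpha_t)$ range over a compact subset of $(0,\infty)\times(0,2)$, and let $\operatorname{diam}(\delta T)\le1$. With $\zeta=\exp(-z-\eps\min_ku_k)$,
\begin{gather}
f_t\le C\zeta e^{-\zeta/2}(\det\Sigma_t)^{-1/2}e^{-c|u|_t^2},\qquad \log f_0\ge-z-j\zeta-|u|^2-C\kappa,\label{eq:b1}\\
|\partial_t^2\log f_t|\le C\kappa^2(1+\zeta)(1+|u|_t)^4,\label{eq:b2}\\
\iint(1+|z|+|u|)\,|\rho_\delta|\,f_0\dd z\dd u\le C\kappa a .\label{eq:b3}
\end{gather}
All moments of $|z|$, $\zeta$ and $|u|$ under $f_0$ are bounded uniformly in $T$ and $\delta$.
\end{proposition}

\section{The Delaunay CL approach}

\subsection{The sampling scheme}

Let $P_N$ be a Poisson process of intensity $N$ on $\R^2$, independent of the field, and let $\bC=(-1/2,1/2]^2$. From now on
\[
\delta=N^{-1/2},\qquad\eps=N^{-\alpha_0/4}.
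\]
Let $\mathcal T_N$ be the set of Delaunay edges ($j=2$) or triangles ($j=3$) of $P_N$ whose first vertex in lexicographic order lies in $\bC$. These are the sets $E_N$ and $DT_N$ of Chenavier and Robert (2022). We write their elements as $\tau=x_\tau+\delta T_\tau$, and we put
\[
\av{\psi}=\frac1{|\mathcal T_N|}\sum_{\tau\in\mathcal T_N}\psi\big(T_\tau,Z(x_\tau),\Delta_\tau Z\big).
\]

\subsection{The objective functions and the estimators}

The objective function $\ell_{j,N}(\sigma,\alpha)$ is the sum over $\tau\in\mathcal T_N$ of the log-densities of $\eta|_\tau$. Let $\mathrm S_\sigma\subset(0,\infty)$ and $\mathrm S_\alpha\subset(0,2)$ be compact. The estimator $\hat\sigma_{j,N}$ is any measurable maximizer of $\ell_{j,N}(\cdot,\alpha_0)$ on $\mathrm S_\sigma$, and $\hat\alpha_{j,N}$ is any measurable maximizer of $\ell_{j,N}(\sigma_0,\cdot)$ on $\mathrm S_\alpha$.

The change of variables from $\eta|_\tau$ to $(Z(x_\tau),\Delta_\tau Z)$ does not involve $t$. So in both problems the estimator corresponds, through \eqref{eq:t}, to a maximizer $\hat t$ of
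\[
\ell(t)=\av{\log f_t}
\]
over the admissible values of $t$.

\section{Main results}

\subsection{Typical shapes and local times}

By stationarity and scaling, there are a constant $\beta$ and a random \emph{typical shape} $T$ such that
\begin{equation}\label{eq:campbell}
\E\sum_{\tau\in\mathcal T_N}F(x_\tau,T_\tau)=\beta N\int_\bC\E[F(x,T)]\dd x\qquad\text{for all measurable }F\ge0 .
\end{equation}
One has $\beta=3$ for edges and $\beta=2$ for triangles. Up to translation, the typical triangle has vertices $R\theta_1,R\theta_2,R\theta_3$. Here $R$ has density $2\pi^2r^3e^{-\pi r^2}$, and the unit vectors $\theta_k$ are independent of $R$, with joint density proportional to the area of the triangle they span (Schneider and Weil (2008), Theorems 10.2.9 and 10.4.4). When $T$ is random, $\xi$ and $\xi'$ are drawn given $T$.

For $k\ne l$, let $\nu^{(k\backslash l)}$ be the occupation measure of $Z_k-Z_l$ over the set
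$\{x\in\bC:Z_k(x)\wedge Z_l(x)>\bigvee_{i\ne k,l}Z_i(x)\}$. The local time at $0$ is the derivative of this measure at $0$:
\[
L_{Z_{k\backslash l}}(0)=\lim_{r\downarrow0}\frac{\nu^{(k\backslash l)}([-r,r])}{2r}.
\]
Lemma \ref{lem:lt} shows that, almost surely, these limits exist and have a finite sum. We set
\[
L=\sum_{l\ge1}\sum_{k>l}L_{Z_{k\backslash l}}(0),\qquad I=\int_\bC\frac{\mathrm dx}{\eta(x)},\qquad c_j=\E[c_T(S)].
\]
We check in Section \ref{sec:score} that
\begin{equation}\label{eq:c}
c_2=-\frac{4\sigma_0}{3\sqrt\pi}\,\E\big[d_{12}^{\alpha_0/2}\big]<0 .
\end{equation}

\subsection{Asymptotic behavior of increment sums}

\begin{theorem}\label{th:q}
For every centered quadratic form $q$, as $N\to\infty$,
\[
N^{\alpha_0/4}\av{q}\toP\E[c_T(q)]\,L .
\]
\end{theorem}

The case $q=S$ is Theorem 3 of Chenavier and Robert (2022), up to the scale factor discussed below. We also need a law of large numbers. Put $\Theta=\kappa(T)+|z|+|u|$.

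\begin{theorem}\label{th:lln}
Let $\psi_N(T,z,u)$ be measurable and converge locally uniformly to a continuous function $\psi$. Assume that $\limsup_N\E[\Theta|\psi_N|]<\infty$, where $T$ is typical and $(z,u)$ has density $f_0$ given $T$. Then
\[
\av{\psi_N}\toP\int_\bC\bar\psi(Z(x))\dd x,\qquad\text{where }\bar\psi(z)=\E[\psi(T,z,\xi)].
\]
\end{theorem}

\subsection{Asymptotic behavior of the MCLEs}\label{sec:mcle}

\begin{theorem}\label{th:main}
Let $\sigma_0$ be interior to $\mathrm S_\sigma$ and let $\alpha_0\in(0,1)$ be interior to $\mathrm S_\alpha$. For $j=2,3$, as $N\to\infty$,
\begin{align*}
N^{\alpha_0/4}\big(\hat\sigma_{j,N}^2-\sigma_0^2\big)&\toP\frac{c_j\,\sigma_0^2}{j-1}\Big(L-\frac I2\Big),\\
\tfrac12N^{\alpha_0/4}\log(N)\big(\hat\alpha_{j,N}-\alpha_0\big)&\toP-\frac{c_j}{j-1}\Big(L-\frac I2\Big).
\end{align*}
\end{theorem}

Since $|E_N|/N\to3$, the factor $(\sqrt3/3)\sqrt{|E_N|}N^{-(2-\alpha_0)/4}$ in Theorem 4 of Chenavier and Robert (2022) is equivalent to $N^{\alpha_0/4}$. The two statements differ in three ways.

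First, their constants $c_{V_j}$ are computed at unit scale, so that $c_j=\sigma_0c_{V_j}$. Second, for triples their factor $\sqrt{|E_N|/2}$ should be $\sqrt{2|DT_N|}$. Third, their limits contain $L$ in place of $L-I/2$. For $j=2$ and $\sigma_0=1$ only the third difference remains. As $c_2I\ne0$ almost surely, Theorem \ref{th:main} shows that the printed formula fails.

The term $I/2$ reflects the fact that the exact score has mean zero, whereas $c_2L$ has a constant sign. The uncentered limit is the right one for the Gaussian approximation of the CL. That approximation is maximized at $\sigma^2=\sigma_0^2(1+\av{S}/m)$, to which Theorem \ref{th:q} applies directly.

\appendix
\section*{Supplementary Material}

We write $x_N\lesssim y_N$ if $x_N\le C(\log N)^Cy_N$ for large $N$, and $x\asymp y$ if $cy\le x\le Cy$.

\section{Intermediate results}

\subsection{Gaussian increments on a shape}

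\begin{lemma}\label{lem:g}
The following hold uniformly in $T$, $t$ and $|b|\le1$, for $\alpha_t$ in a compact subset of $(0,2)$.

(a) For $j=3$, the correlation of the increments of $\xi$ along the two shortest sides is bounded away from $\pm1$. Hence, for $j=2,3$, we have $|u|_t\asymp\max_e|\nabla_eu|/a_e$; the number $(\det\Sigma_t)^{1/2}$ is comparable to the product of the $m$ smallest $a_e$; and every linear form in $\xi$ of variance $1$ is a combination of the $\nabla_e\xi/a_e$ with bounded coefficients.

(b) For $p=0,1,2$, we have $\|\Sigma_t^{-1/2}(\partial_t^p\Sigma_t)\Sigma_t^{-1/2}\|\le C\kappa^p$ and $|\partial_t^p\gamma^k|_t\le C\kappa^pa$.
\end{lemma}

\begin{proof}
We have $\partial_t^pa_e^2=(1+b\log d_e)^pa_e^2$, which settles the case $j=2$. For $j=3$, number the sides so that $d_1\le d_2\le d_3\le d_1+d_2$, and put $s=d_1/d_2$ and $\alpha=\alpha_t$. The increments along sides $1$ and $2$, taken from their common vertex, have covariance $(a_1^2+a_2^2-a_3^2)/2$. Their correlation therefore lies between
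\[
\frac{s^\alpha+1-(1+s)^\alpha}{2s^{\alpha/2}}\qquad\text{and}\qquad\frac12 .
\]
The lower bound is continuous in $(s,\alpha)$, exceeds $-1$, and tends to $0$ uniformly in $\alpha$ as $s\to0$. Together with the general inequality $|\nabla_eu|\le a_e|u|_t$, this gives (a).

The mean value theorem in the length gives $|\partial_t^p(a_3^2-a_2^2)|\le C\kappa^pa_2^2s\le C\kappa^pa_1a_2$. With (a), this is the first bound in (b). The second follows from the first, because $2(\gamma^k_l-\gamma^k_{l'})=\operatorname{cov}(\xi_l-\xi_{l'},\,\xi_l+\xi_{l'}-2\xi_k)$.
\end{proof}

\subsection{Sums over the triangulation}

Let $\varrho=\delta\log N$. Call $\tau$ \emph{regular} if its sides are longer than $\delta/N$ and its vertices lie on a circle of radius at most $\varrho$ with no point of $P_N$ inside. In that case $\kappa(T_\tau)\lesssim1$.

The area spanned by $\theta_1,\theta_2,\theta_3$ is at most $\|\theta_1-\theta_2\|$. So the typical triangle satisfies $\PP[\min_ed_e\le r]\le Cr^2$, as well as $\PP[R>r]\le Ce^{-r^2}$. Every edge is a side of a triangle. Hence, for both values of $j$, the diameter of $T$ has all moments, $\E[e^\kappa]<\infty$, and the mean number of irregular $\tau\in\mathcal T_N$ is $O(1/N)$.

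Cover $\bC$ by $O(\varrho^{-2})$ squares of a grid of mesh $\varrho$. The regular $\tau$ with $x_\tau$ in a given square are determined by the points of $P_N$ in the concentric square of side $5\varrho$. The number of these points is Poisson with mean $25\log^2N$. Let $\Omega_N$ be the event that every $\tau\in\mathcal T_N$ is regular and that none of these numbers exceeds $\log^3N$. Then $\PP[\Omega_N]\to1$.

\begin{lemma}\label{lem:del}
Uniformly over deterministic measurable $F$ with $|F(x,T)|\le\kappa(T)$,
\[
\E\Big|\frac1{\beta N}\sum_{\tau\in\mathcal T_N}F(x_\tau,T_\tau)-\int_\bC\E[F(x,T)]\dd x\Big|\lesssim N^{-1/2}.
\]
In particular $|\mathcal T_N|/(\beta N)\to1$ in probability.
\end{lemma}

\begin{proof}
By \eqref{eq:campbell}, the integral is the mean of the normalized sum. By Cauchy-Schwarz, the irregular $\tau$ contribute $O(1)$ in $L^1$ to the sum. The regular $\tau$ of one square give a contribution with second moment $\lesssim1$, which is independent of all but a bounded number of the other such contributions. So the sum over the regular $\tau$ has variance $\lesssim N$.
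\end{proof}

\subsection{The spectral functions and their local times}\label{sec:trunc}

The supremum of $|W_i|$ on $[-1,1]^2$ has all exponential moments, so it is almost surely $o(\log i)$. Also $\log U_i\sim-\log i$. Thus $Z_i\to-\infty$ uniformly on $[-1,1]^2$ (compare Dombry and Kabluchko (2018)). With probability tending to $1$ as $n\to\infty$, the three largest $Z_i(x)$ have indices at most $n$ at every point of that square.

To prove almost sure convergence, or convergence in probability, we may therefore fix $n\ge3$ and replace $Z$ by $\bigvee_{i\le n}Z_i$. We do so until the last paragraph of Section \ref{sec:sums}, and constants may depend on $n$. Write $\bZ=(Z_1,\dots,Z_n)$.

For $y\in\R^n$, let $G_2(y)$ and $G_3(y)$ be the distances from the largest coordinate to the second and third largest. The variables $\log(U_i/U_{i+1})$ are independent and exponential, so they have bounded densities. Conditioning on the $W_i$ and summing over pairs or triples of indices, we get, for all $x$ and $r>0$,
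\begin{equation}\label{eq:gap}
\PP[G_2(\bZ(x))\le r]\le Cr,\qquad\PP[G_3(\bZ(x))\le r]\le Cr^2 .
\end{equation}
Let $\mathcal A_p(r)$ be the area of $\{x\in\bC:G_p(\bZ(x))\le r\}$.

\begin{lemma}\label{lem:lt}
Almost surely, the local times $L_{Z_{k\backslash l}}(0)$ exist, $L<\infty$, and $\mathcal A_2(r)/r\to2L$ as $r\downarrow0$.
\end{lemma}

\begin{proof}
By \eqref{eq:gap}, $\sum_{i\ge1}2^i\mathcal A_3(2^{-i})$ has a finite mean. So $\mathcal A_3(r)=o(r)$ almost surely.

Fix $k\neq l$. Let $\mu$ be the occupation measure of $Z_k-W_l+\gamma$ over $\{x\in\bC:Z_k(x)>\bigvee_{i\ne k,l}Z_i(x)\}$. Then
\[
0\le\mu\big([\log U_l,\log U_l+r]\big)-\nu^{(k\backslash l)}([0,r])\le\mathcal A_3(r).
\]
The finite measure $\mu$ is a function of $(W_i)_{i\le n}$ and $(U_i)_{i\le n,\,i\ne l}$. Given these, $\log U_l$ has a density. By Lebesgue's theorem, the distribution function of $\mu$ almost surely has a finite derivative at $\log U_l$. Hence $\nu^{(k\backslash l)}([0,r])/r$ has a finite limit. Exchanging $k$ and $l$ handles $[-r,0]$. Finally, ties between the $Z_i$ occupy a set of area zero, so $\mathcal A_2(r)=\sum_{k>l}\nu^{(k\backslash l)}([-r,r])$.
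\end{proof}

\section{Proofs of Theorems \ref{th:q} and \ref{th:lln}}\label{sec:sums}

In this section $t=0$ and $\alpha=\alpha_0<1$.

\subsection{The averaging lemma}

Let $\psi(T,z,u)$ be measurable with $|\psi|\le C\kappa(1+|u|^2)$. For $y\in\R^n$ and $\mathbf w=(w^1,\dots,w^n)\in\bH^n$, put
\[
F(T,y,\mathbf w)=\psi\Big(T,\ \max_iy_i,\ \bigvee_i(y_i/\eps+w^i)\Big),\qquad M_N(y)=\E[F(T,y,\bxi)],
\]
where $T$ is typical and $\bxi=(\xi^1,\dots,\xi^n)$ consists of conditionally independent copies of $\xi$. An increment of a maximum is at most the largest of the increments, in absolute value. So Lemma \ref{lem:g}(a) gives
\begin{equation}\label{eq:lip}
\Big|\bigvee_i(y_i/\eps+w^i)\Big|\le C|\mathbf w|,\qquad |F|\le C\kappa(1+|\mathbf w|^2).
\end{equation}

\begin{lemma}\label{lem:av}
The difference
\[
\frac1{\beta N}\sum_{\tau\in\mathcal T_N}\psi\big(T_\tau,Z(x_\tau),\Delta_\tau(Z+\gamma)\big)-\int_\bC M_N(\bZ(x))\dd x
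\]
is $o_\PP(1)$. If $\psi$ is even in $u$, it is $o_\PP(\eps)$.
\end{lemma}

The proof uses two classical ideas. One is to differentiate a Gaussian law in its parameters (Plackett (1954)). The other is that even functions have no first Hermite coefficient (as in Breuer and Major (1983)).

\begin{proof}
The summand equals $F(T_\tau,\bZ(x_\tau),V_\tau)$, where $V_\tau=(\Delta_\tau W_i)_{i\le n}$. Write $F=\bar F+F^\circ$ with $\bar F(T,y)=\E[F(T,y,\bxi)\mid T]$. Lemma \ref{lem:del}, applied conditionally on $\bZ$, shows that $\bar F$ contributes the integral up to $o_\PP(\eps)$.

It remains to bound the second moment of $N^{-1}\sum_\tau F^\circ_\tau$, where $F^\circ_\tau=F^\circ(T_\tau,\bZ(x_\tau),V_\tau)$, for a fixed configuration of $P_N$ in $\Omega_N$. Take $\tau,\tau'$ with first vertices $x,x'$, and put
\[
d=\min(\|x\|,\|x'\|,\|x-x'\|),\qquad r=\min\big(1,(\varrho/d)^{\alpha/2}\big).
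\]
We claim that
\begin{equation}\label{eq:cov}
|\E[F^\circ_\tau F^\circ_{\tau'}]|\lesssim r^2,\qquad\text{and}\qquad|\E[F^\circ_\tau F^\circ_{\tau'}]|\lesssim\eps^{1/4}r^2+r^3\quad\text{if $\psi$ is even.}
\end{equation}
By \eqref{eq:lip} and Cauchy-Schwarz, we may assume that $r$ is below a small constant.

\emph{Correlations.} Let $V,V',V''$ be the vectors $V_\tau$, $V_{\tau'}$ and $(W_i(x),W_i(x'))_{i\le n}$, each written in coordinates that make it standard Gaussian. The last one consists of the increments on the shape $(0,x,x')$.

Consider two increments of $W$ along segments of lengths $d_1$ and $d_2$. Their covariance is a mixed second difference of $\gamma$. Since $\|\cdot\|^\alpha$ is subadditive, their correlation is at most $(d_1/d_2)^{\alpha/2}$ in absolute value. If the segments are at least $d/2$ apart, Taylor's formula also bounds it by $C(d_1d_2/d^2)^{1-\alpha/2}$. By Lemma \ref{lem:g}(a),
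\[
\|\operatorname{cov}(V,V'')\|+\|\operatorname{cov}(V',V'')\|\le Cr,\qquad\|\operatorname{cov}(V,V')\|\le C(\varrho/d)^{2-\alpha}\le Cr^2 .
\]

\emph{Expansion.} Condition on $V''$ and on the $U_i$. This fixes $\bZ(x)$ and $\bZ(x')$, so $F_\tau^\circ$ and $F_{\tau'}^\circ$ become functions of $V$ and $V'$ respectively. Each is centered under the standard Gaussian law. The conditional law of $(V,V')$ is $\mathcal N(\mu,\mathrm{Id}+\Xi)$, with $\|\mu\|\le Cr\|V''\|$ and $\|\Xi\|\le Cr^2\le1/2$.

For $0\le s\le1$, let $\Lambda(s)$ be the mean of $F^\circ_\tau F^\circ_{\tau'}$ under $\mathcal N(s\mu,\mathrm{Id}+s^2\Xi)$. We differentiate the Gaussian density, so no smoothness of $F$ is needed. By \eqref{eq:lip},
\[
|\Lambda'''(s)|\lesssim r^3(1+\|V''\|)^C .
\]
At $s=0$, the first two derivatives of the density at a point $v$ are the standard density multiplied by
\[
\mu^\top v\qquad\text{and}\qquad v^\top(\mu\mu^\top+\Xi)v-\operatorname{tr}(\mu\mu^\top+\Xi).
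\]
At $s=0$ the two factors are independent and centered. So a monomial in $v$ contributes only if it contains both a coordinate of $V$ and a coordinate of $V'$. Therefore
\[
\Lambda(0)=\Lambda'(0)=0,\qquad|\Lambda''(0)|\le Cr^2(1+\|V''\|^2)\,|\chi|\,|\chi'| ,
\]
where $\chi$ is the value of $\E[F(T_\tau,y,\bxi)\bxi]$ at $y=\bZ(x)$, and $\chi'$ is defined likewise for $\tau'$. We have $|\chi|,|\chi'|\lesssim1$. Taylor's formula for $\Lambda(1)$ and Cauchy-Schwarz give
\[
|\E[F^\circ_\tau F^\circ_{\tau'}]|\lesssim r^2\,\E[|\chi|^2]^{1/2}+r^3 .
\]
This proves the first bound in \eqref{eq:cov}.

\emph{The even case.} Suppose that $G_2(y)>\sqrt\eps$, and let $y_i$ be the largest coordinate. Then $F(T_\tau,y,\bxi)$ equals the even function $\psi(T_\tau,y_i,\xi^i)$, unless some entry of $\bxi$ exceeds $1/(2\sqrt\eps)$ in absolute value. That event has probability $\lesssim\eps$, so $|\chi|^2\lesssim\eps$ for such $y$. By \eqref{eq:gap}, $\E[|\chi|^2]\lesssim\sqrt\eps$, and \eqref{eq:cov} is proved.

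\emph{Summation.} On $\Omega_N$, each grid square contains $x_\tau$ for $\lesssim1$ elements $\tau$. Since $3\alpha/2<2$, comparison with an integral gives $N^{-2}\sum_{\tau,\tau'}r^p\lesssim\eps^p$ for $p=2,3$. The second moment is thus $\lesssim\eps^2$ in general, and $\lesssim\eps^{9/4}$ in the even case.
\end{proof}

\subsection{Proof of Theorem \ref{th:q}}

We first remove the drift. We have $|\gamma(x)-\gamma(x')|\le C\min(\|x-x'\|^\alpha,\|x-x'\|\,\|x\|^{\alpha-1})$. For regular $\tau$, Lemma \ref{lem:g}(a) then gives
\begin{equation}\label{eq:drift}
|\Delta_\tau\gamma|\lesssim\min\Big(\eps,\ \delta^{1-\alpha/2}\sum_{x\in\tau}\|x\|^{\alpha-1}\Big),
\end{equation}
and \eqref{eq:lip} gives $|q(\Delta_\tau(Z+\gamma))-q(\Delta_\tau Z)|\lesssim(1+|V_\tau|)\,|\Delta_\tau\gamma|$. The integrals of $\|x\|^{\alpha-1}$ over the translates of $\bC$ are bounded. By \eqref{eq:campbell}, the sum of these errors, divided by $N$, has mean $\lesssim\delta^{1-\alpha/2}$. This is $o(\eps)$ because $\alpha<1$. By Lemma \ref{lem:av} with $\psi=q$, it is now enough to find the limit of $\eps^{-1}\int_\bC M_N(\bZ(x))\dd x$.

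Let $h(s)=\E[q_T(\xi\vee(\xi'+s))]$ with $T$ typical. This function is continuous and even. Let $\xi^*$ be the largest absolute value of an entry of $\bxi$; it has all moments. If $2\xi^*<G_3(y)/\eps$, only the two largest $y_i$ matter in $F$. If $2\xi^*<G_2(y)/\eps$, only the largest matters, and $\E[q_T(\xi)\mid T]=0$. By \eqref{eq:lip} and the Cauchy-Schwarz and Markov inequalities,
\[
|M_N(y)-h(G_2(y)/\eps)|\le C(1+G_3(y)/\eps)^{-3},\qquad|h(s)|\le C(1+|s|)^{-3}.
\]
At $y=\bZ(x)$, the first bound has mean $O(\eps^2)$ by \eqref{eq:gap}. Thus
\[
\eps^{-1}\int_\bC M_N(\bZ(x))\dd x=\int_0^\infty h(s)\dd\big(\mathcal A_2(\eps s)/\eps\big)+o_\PP(1).
\]
By Lemma \ref{lem:lt}, $\mathcal A_2(\eps s)/\eps$ tends to $2Ls$, and it is at most $s\sup_r\mathcal A_2(r)/r$, where the supremum is finite. So the last integral tends almost surely to $2L\int_0^\infty h=\E[c_T(q)]\,L$. \qed

\subsection{Proof of Theorem \ref{th:lln}}

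Suppose first that $\psi_N=\psi$ is continuous with compact support. The drift is negligible, by \eqref{eq:drift} and uniform continuity. Also $M_N(y)\to\bar\psi(\max_iy_i)$ boundedly whenever $G_2(y)>0$. Lemma \ref{lem:av} gives the result.

For the general case we return to the untruncated field $Z$. The sets $\{\Theta\le K\}$ are compact. Multiply $\psi_N$ and $\psi$ by a continuous function with values in $[0,1]$, equal to $1$ on $\{\Theta\le K\}$ and to $0$ outside $\{\Theta\le2K\}$. The products converge uniformly, so the first case applies to them. By \eqref{eq:campbell} and stationarity, the discarded part of the sum, divided by $N$, is $O(1/K)$ in $L^1$. So is the discarded part of the limit, by Fatou's lemma: by \eqref{eq:f}, $f_0$ tends to $\exp(-z-e^{-z})\varphi_0(u)$, the product of the densities of $Z(x)$ and $\xi$. Let $K\to\infty$. \qed

\section{Proofs of Propositions \ref{pr:score} and \ref{pr:bounds}}

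With $u_1=0$, formula \eqref{eq:f} reads $\log f_t=-z-e^{-z}+\log\varphi_t+\mathcal R$, where
\begin{equation}\label{eq:R}
\mathcal R=-\eps u^\top\Sigma_t^{-1}\gamma^1-\frac{\eps^2}2|\gamma^1|_t^2-e^{-z}(v_t-1)
+\log\Big(1+\sum_{|\pi|>1}(\eps e^{-z})^{|\pi|-1}\frac{\prod_{B\in\pi}\omega_B}{\lambda}\Big).
\end{equation}
We define $\rho_\delta=\eps^{-1}\partial_t\mathcal R|_{t=0}$. Integrating out $w_k$ in the definition of $v_t$ gives, for any $k$,
\begin{equation}\label{eq:v}
v_t(u)=e^{-\eps u_k}\int_\bH\exp\Big(\eps\max_l\big[(w_l-w_k)-(u_l-u_k)\big]\Big)\varphi_t(w+\eps\gamma^k)\dd w .
\end{equation}

\subsection{Proof of Proposition \ref{pr:bounds}}

Here $\eps a=\sigma_t\operatorname{diam}(\delta T)^{\alpha_t/2}\le C$. By Lemma \ref{lem:g}(b), $|\eps\gamma^k|_t\le C$ and
\begin{equation}\label{eq:dphi}
\big|\partial_t^p[\varphi_t(w+\eps\gamma^k)]\big|\le C\kappa^p(1+|w|_t)^{2p}\,\varphi_t(w+\eps\gamma^k),\qquad p=1,2 .
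\end{equation}

In the Euclidean space $(\bH,|\cdot|_t)$, the set $\mathcal K_B$ is the point $u$, a half-line from $u$, or a sector with apex $u$. The angle of such a sector is $\arccos(-R_k)$, where $B=\{k\}$ and $R_k$ is the correlation of the two increments from vertex $k$. This angle is bounded below: Lemma \ref{lem:g}(a) applies if $k$ faces the longest side, and $R_k\ge0$ otherwise. For $k\in B$,
\[
\omega_B(u)=\frac{e^{-\eps u_k}}{(2\pi)^{m/2}}\frac{I_B}{J_B},\qquad I_B=\int_{\mathcal K_B}e^{-|w+\eps\gamma^k|_t^2/2}.
\]
The integral is taken for the Euclidean measure of the dimension of $\mathcal K_B$, and $J_B$ equals $1$, $a_B$ or $(\det\Sigma_t)^{1/2}$ according as $|B|=1,2$ or $3$. We have
\begin{equation}\label{eq:I}
ce^{-|u|_t^2}\le I_B\le Ce^{-\operatorname{dist}(0,\mathcal K_B)^2/4},
\end{equation}
where the lower bound comes from the points within distance $1$ of $u$.

\emph{Densities.} Choose $(k,l)$ to maximize $(u_k-u_l)/a_{kl}$, and let $B$ be the block of $\pi$ that contains $k$. On $\mathcal K_B$ we have $w_k-w_l\ge u_k-u_l$, so $\operatorname{dist}(0,\mathcal K_B)\ge c|u|_t$ by Lemma \ref{lem:g}(a). Also $(\det\Sigma_t)^{1/2}\le a^{|\pi|-1}\prod_{B\in\pi}J_B$ by Hadamard's inequality, and $\zeta\le e^{-z}v_t\le j\zeta$ by the form of the margins. Hence
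\begin{equation}\label{eq:fpi}
f_{t,\pi}\le C(\eps a)^{|\pi|-1}\zeta^{|\pi|}e^{-\zeta}(\det\Sigma_t)^{-1/2}e^{-c|u|_t^2}.
\end{equation}
Summing over $\pi$ gives the upper bound in \eqref{eq:b1}. The one-block term of \eqref{eq:f} gives the lower bound. The moment bounds follow by integrating first in $z$, since $|\mathrm dz|=\mathrm d\zeta/\zeta$ and $|z|\le|\log\zeta|+C|u|$.

\emph{Derivatives.} Normalize the integrand of $I_B$ to a probability measure on $\mathcal K_B$. By \eqref{eq:I}, the mean of $\exp(|w|_t^2/4-|u|_t^2)$ under this measure is at most $C$. So the mean of $(1+|w|_t)^{2p}$ is at most $C(1+|u|_t)^{2p}$, and \eqref{eq:dphi} yields
\begin{equation}\label{eq:domega}
|\partial_t^p\log\omega_B|\le C\kappa^p(1+|u|_t)^{2p},\qquad p=1,2 .
\end{equation}
In \eqref{eq:v}, choose $k$ with $u_k$ minimal. The exponential then lies between $1$ and $e^{\eps a|w|_t}$, and subtracting $1$ from it does not change the derivatives in $t$. By \eqref{eq:dphi},
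\begin{equation}\label{eq:dv}
e^{-z}|\partial_t^pv_t|\le C\kappa^p\eps a\zeta,\qquad p=1,2 .
\end{equation}
Now \eqref{eq:b2} follows from \eqref{eq:f}, \eqref{eq:domega} and \eqref{eq:dv}. The same bounds and Lemma \ref{lem:g}(b), applied to \eqref{eq:R}, give
\[
|\rho_\delta|\le C\kappa(1+|u|)^2\Big(a(1+\zeta)+\eps^{-1}\sum_{|\pi|>1}\frac{f_{0,\pi}}{f_0}\Big).
\]
Integrating with \eqref{eq:fpi} proves \eqref{eq:b3}. \qed

\subsection{Proof of Proposition \ref{pr:score}}\label{sec:score}

The Gaussian score $\partial_t\log\varphi_t|_{t=0}$ is affine in $b$ and equals $S/2$ for $b=0$. By Lemma \ref{lem:g}(b), it has the form $S/2+bS'$ with $S'$ a centered quadratic form.

Regard $\eps$ and $b$ as free variables. After the translation $w\mapsto w+u$, both $\omega_B$ and \eqref{eq:v} are integrals over fixed sets of Gaussian integrands that are smooth in $(\eps,b,t,T,u)$. So $\mathcal R$ is smooth near $\eps=b=0$, and it vanishes for $\eps=0$. This gives the limit of $\partial_t^2\log f_t$. It also shows that $\rho_\delta$ converges locally uniformly to the value of $\partial_t\partial_\eps\mathcal R$ at $\eps=b=t=0$.

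Take $b=0$ from now on. Then $\Sigma_t^{-1}\gamma^1$ does not depend on $t$, so this limit is $e^{-z}g_T(u)$ with
\[
g_T(u)=\partial_t\Big(\frac{Q_t(u)}{2\varphi_t(u)}-\E_t\big[\max_k(\xi_k-u_k)\big]\Big)\Big|_{t=0},\qquad
Q_t=\sum_{0<|B|<j}\omega_B\,\omega_{B^c}\Big|_{\eps=0}.
\]

It remains to compute the mean of $g_T$. At $\eps=0$, the measure $\lambda(w)\dd w$ is that of $\xi$ plus a constant distributed according to Lebesgue measure. Under the product of two such measures, $\omega_B\omega_{B^c}$ is the density of $w\vee w'$ on the set where $w$ exceeds $w'$ exactly on $B$. Put $D=\xi-\xi'$. Factoring out the common constant gives, for every function $\phi$ on $\bH$ of polynomial growth,
\begin{equation}\label{eq:Q}
\int_\bH\phi\,Q_t=\E_t\int_{\min D}^{\max D}\phi\big(\xi\vee(\xi'+s)\big)\dd s .
\end{equation}
By symmetry,
\[
\Gamma:=\E[S(\xi)\max D]=\E[S(\xi')\max D]=-\E[S(\xi)\min D].
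\]
By \eqref{eq:Q}, $\int Q_t=2\E_t[\max D]$. Since $\partial_t\log\varphi_t|_{t=0}=S/2$, its derivative at $0$ is $2\Gamma$. The bounds in the previous proof allow differentiation under the integral sign, and we obtain
\[
\E[g_T(\xi)]=\Gamma-\frac14\int SQ_0-\frac\Gamma2=-\frac14\Big(\int SQ_0-2\Gamma\Big).
\]
On the other hand, subtract from $S(\xi\vee(\xi'+s))$ the centered variable $S(\xi)\mathbb I[s<0]+S(\xi')\mathbb I[s>0]$. The difference vanishes outside $[\min D,\max D]$, an interval that contains $D_1=0$. Integrating in $s$ and using \eqref{eq:Q} gives $c_T(S)=\int SQ_0-2\Gamma$. \qed

\medskip
To check \eqref{eq:c} we follow a computation of Chenavier and Robert (2025b). Let $j=2$ and $a=1$. For $s\ge0$,
\[
S(\xi\vee(\xi'+s))-S(\xi')=(D_2-s)_+(\xi_2+\xi_2'-s).
\]
The two factors are independent, so the mean is $-s\,\E[(D_2-s)_+]$. Hence $c_T(S)=-\E[(D_2)_+^3]/3=-4/(3\sqrt\pi)$. For general $a$, this value is multiplied by $a=\sigma_0d_{12}^{\alpha_0/2}$.

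\section{Proof of Theorem \ref{th:main}}

We set every function of $(T,z,u)$ below equal to $0$ when $\operatorname{diam}(\delta T)>1$. This changes neither the averages on $\Omega_N$ nor the locally uniform limits, and it lets us use Proposition \ref{pr:bounds}.

\emph{The score.} Apply Theorem \ref{th:q} to $S$ and $S'$, and Theorem \ref{th:lln} to $\rho_\delta$. The moment condition for $\rho_\delta$ follows from \eqref{eq:b3}. Since $b\to0$, Proposition \ref{pr:score} gives
\begin{equation}\label{eq:score}
\frac{\ell'(0)}\eps=\frac{\av{S}}{2\eps}+b\frac{\av{S'}}\eps+\av{\rho_\delta}\toP\frac{c_j}2L-\frac{c_j}4\int_\bC e^{-Z(x)}\dd x=\frac{c_j}2\Big(L-\frac I2\Big).
\end{equation}

\emph{The curvature.} Fix $K>0$. Apply Theorem \ref{th:lln} to $|u|^2$ and to
\[
\psi_N=\sup_{|t|\le K}\big|\partial_t^2\log f_t+e^{-t}|u|^2/2\big|,
\]
which tends to $0$ locally uniformly. The moment condition follows from \eqref{eq:b2}, because $|u|_t\le C_Ke^{K|b|\kappa}|u|$ by Lemma \ref{lem:g}(a), $b\to0$ and $\E[e^\kappa]<\infty$. We obtain
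\begin{equation}\label{eq:curv}
\sup_{|t|\le K}\big|\ell''(t)+me^{-t}/2\big|\toP0 .
\end{equation}

\emph{Tightness of the maximizer.} For every admissible $t$ we have $|\log a_e^2-t|\le C\kappa$. So \eqref{eq:b1} and Lemma \ref{lem:g}(a) give
\[
\ell(t)\le C\av{\kappa}-\frac{mt}2-e^{-t}\av{e^{-C\kappa}|u|^2}.
\]
The first average is $O_\PP(1)$, and the second tends to a positive constant by Theorem \ref{th:lln}. The lower bound in \eqref{eq:b1} and the moment bounds show that $\ell(0)$ is bounded below in probability. Since $\ell(\hat t)\ge\ell(0)$, it follows that $\hat t=O_\PP(1)$.

\emph{Conclusion.} By \eqref{eq:score} and \eqref{eq:curv}, with probability tending to $1$, the function $\ell$ is strictly concave on $[-K,K]$ and $\ell'$ vanishes at a point
\[
t^*=\big(2/m+o_\PP(1)\big)\ell'(0)=O_\PP(\eps).
\]
The admissible set contains a fixed neighborhood of $0$. So, with probability tending to $1$, $t^*$ is admissible and $|\hat t|\le K$ implies $\hat t=t^*$. As $K$ is arbitrary,
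\[
\frac{\hat t}\eps\toP\frac{c_j}m\Big(L-\frac I2\Big).
\]
By \eqref{eq:t}, $\hat\sigma_{j,N}^2-\sigma_0^2=\sigma_0^2(e^{\hat t}-1)$ when $\alpha_0$ is known, and $\hat\alpha_{j,N}-\alpha_0=-2\hat t/\log N$ when $\sigma_0$ is known. This proves the theorem. \qed

\begin{thebibliography}{99}\small
\bibitem{BL} Bachoc, F. and Lagnoux, A. (2020). Fixed-domain asymptotic properties of maximum composite likelihood estimators for Gaussian processes. \emph{J. Statist. Plann. Inference} 209.
\bibitem{BM} Breuer, P. and Major, P. (1983). Central limit theorems for non-linear functionals of Gaussian fields. \emph{J. Multivariate Anal.} 13.
\bibitem{CR} Chenavier, N. and Robert, C. Y. (2022). Fixed-domain asymptotic properties of maximum composite likelihood estimators for max-stable Brown-Resnick random fields. arXiv:2209.09296.
\bibitem{CRa} Chenavier, N. and Robert, C. Y. (2025a). Central limit theorems for squared increment sums of fractional Brownian fields based on a Delaunay triangulation in 2D. arXiv:2502.10583.
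\bibitem{CRb} Chenavier, N. and Robert, C. Y. (2025b). Limit theorems for squared increment sums of the maximum of two isotropic fractional Brownian fields under fixed-domain asymptotics. arXiv:2502.12184, version of June 2026.
\bibitem{CRc} Chenavier, N. and Robert, C. Y. (2025c). Asymptotic properties of maximum composite likelihood estimators for max-stable Brown-Resnick random fields over a fixed-domain. arXiv:2503.05880, version of June 2026.
\bibitem{DEO} Dombry, C., Engelke, S. and Oesting, M. (2016). Asymptotic properties of the maximum likelihood estimator for multivariate extreme value distributions. arXiv:1612.05178.
\bibitem{DK} Dombry, C. and Kabluchko, Z. (2018). Random tessellations associated with max-stable random fields. \emph{Bernoulli} 24.
\bibitem{HD} Huser, R. and Davison, A. C. (2013). Composite likelihood estimation for the Brown-Resnick process. \emph{Biometrika} 100.
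\bibitem{J} Jacod, J. (1998). Rates of convergence to the local time of a diffusion. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 34.
\bibitem{JNP} Jaramillo, A., Nourdin, I. and Peccati, G. (2021). Approximation of fractional local times: zero energy and derivatives. \emph{Ann. Appl. Probab.} 31.
\bibitem{KSH} Kabluchko, Z., Schlather, M. and de Haan, L. (2009). Stationary max-stable fields associated to negative definite functions. \emph{Ann. Probab.} 37.
\bibitem{PRS} Padoan, S. A., Ribatet, M. and Sisson, S. A. (2010). Likelihood-based inference for max-stable processes. \emph{J. Amer. Statist. Assoc.} 105.
\bibitem{P} Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. \emph{Biometrika} 41.
\bibitem{PR} Podolskij, M. and Rosenbaum, M. (2017). Asymptotic behavior of local times related statistics for fractional Brownian motion. arXiv:1710.08208.
\bibitem{R} Robert, C. Y. (2020). Power variations for a class of Brown-Resnick processes. \emph{Extremes} 23.
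\bibitem{SW} Schneider, R. and Weil, W. (2008). \emph{Stochastic and Integral Geometry}. Springer.
\bibitem{ST} Stephenson, A. and Tawn, J. (2005). Exploiting occurrence times in likelihood inference for componentwise maxima. \emph{Biometrika} 92.
\end{thebibliography}

\end{document}
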